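# ONE ITERATION OF THE ADAPTIVE FRACTIONAL SPANNING-TREE ALGORITHMS CAN REQUIRE EXPONENTIAL COMMUNICATION

Claude

*Autonomous unpublished manuscript*

Nabla fractional algorithms with adaptive gains on a directed spanning tree (DST) have been proposed as fully distributed discrete-time methods with low communication cost. Their updates are implicit, and the cost of performing one has not been quantified. This paper determines that cost for the first iteration of the consensus optimization and resource allocation algorithms of Peng, Wei, Zhou and Yue. Fix any strongly connected network, any DST of depth at least two, any order in $(0,1]$ and any positive algorithm parameters. Consider smooth strongly convex costs on $\mathbb R^n$, with a sufficiently large constant bound on the initial gradients and a sufficiently small constant tolerance. Then the worst-case cost of the first iteration is $2^{\Theta(n)}$ bits. The lower bound holds for randomized protocols with unlimited local computation, and for every bound greater than one on the condition number. Moreover, neither the depth condition nor the size condition can be dropped. For small coupling weights, $O(n)$ bits suffice at fixed tolerance if the tree has depth one or the initial gradients are small.

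*Keywords:* distributed optimization, fractional calculus, directed spanning trees, resource allocation, communication complexity, lower bounds

*Classification:* 68Q11, 90C25, 26A33, 05C20

## 1. INTRODUCTION

In distributed optimization, agents with private costs cooperate to solve a common problem, and communication is often the scarcest resource. On digraphs, the parameters of classical algorithms depend on the Laplacian matrix [8]. The adaptive algorithms in [16, 17] remove this dependence by adjusting the gains along a DST, but they run in continuous time. Nabla fractional calculus has been used to obtain discrete-time algorithms [10, 18]. Peng, Wei, Zhou and Yue [11] combined these two ideas. They state Mittag–Leffler convergence for all positive parameters, and they report reduced communication cost, supported by a comparison of iteration counts.

It is natural to try to improve such a result from a bound on iterations to a bound on communication. The difficulty is that a nabla update is implicit. The new states and the new gains occur on both sides, so the agents must jointly solve a nonlinear system.

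Existing results suggest that this should be cheap. The lower bounds for smooth strongly convex distributed optimization are of low order, both in bits [1, 14] and in rounds [2, 13]. For a fixed number of agents and a fixed condition number, quantized gradient descent solves the whole consensus problem with $O(n\log(n/\varepsilon))$ bits [1]. Exponential bounds are known for problems without convexity, such as the communication complexity of Brouwer fixed points [4, 7, 9, 12] and the query complexity of nonconvex-nonconcave min-max problems [5, 6]. To the best of our knowledge, none is known for an iteration of an algorithm for strongly convex distributed optimization.

This paper shows that the proposed improvement is impossible in general. The contributions are as follows.

i) For both algorithms of [11], on every strongly connected digraph and every DST of depth at least two, the first iteration needs $2^{\Omega(n)}$ bits in the worst case. The condition number may be arbitrarily close to one. The bound on the initial gradients is a large constant and the tolerance is a small constant, both independent of $n$.

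ii) A first iterate always exists, and $2^{O(n)}$ bits suffice at any fixed tolerance. Hence the exponent has the right order.

iii) For small coupling weights, the cost falls to $O(n\log^2(1/\varepsilon))$ if the tree has depth one or the initial gradients are small. For the consensus algorithm, the transition occurs when the adaptation rate times the squared gradient bound is of constant order.

The proof reduces from the two-party fixed point problem of Ganor, Karthik and Pálvölgyi [7], and it uses the extension theorem of Wells [15] in the form given in [3]. The idea of hiding a vector field in a partial gradient comes from hardness proofs for min-max problems [5, 6]. The new ingredients concern the DST law. First, one coordinate of the decision variable can lock all gains near a singular configuration. Second, on a tree of depth at least two, two agents with noncommuting Hessians then produce a rotation in the equation of a third agent. The convergence theorems of [11] are neither used nor examined.

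Section 2 collects preliminaries and states the problem. Section 3 proves the bounds and applies them to the two algorithms. Section 4 gives an example with three agents, and Section 5 concludes.

## 2. PRELIMINARIES

### 2.1. Notation

The Euclidean norm is $|\cdot|$. For $x=\mathrm{col}(x_1,\dots,x_N)$ with $x_l\in\mathbb R^n$, let $\|x\|=\max_l|x_l|$. Matrices of size $N\times N$ act blockwise, and their norm is the largest absolute row sum. The standard basis of $\mathbb R^N$ is $e_1,\dots,e_N$, and $\mathbf 1$ is the vector of ones.

The class $\mathcal S_n(\mu,\ell,H)$ consists of the $\mu$-strongly convex functions $f$ on $\mathbb R^n$ with $\ell$-Lipschitz gradient and $|\nabla f(0)|\le H$. For local functions $f_l$, write $\nabla f(x)=\mathrm{col}(\nabla f_1(x_1),\dots,\nabla f_N(x_N))$. Constants denoted by $C$ or hidden in $O(\cdot)$ never depend on $n$ or on the particular costs.

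### 2.2. Graph theory

Let $\mathcal G$ be a strongly connected digraph on $\{1,\dots,N\}$, where $w_{lj}>0$ means that $l$ receives from $j$. Its Laplacian is given by $(\mathcal Lx)_l=\sum_jw_{lj}(x_l-x_j)$. Put
$$P=I+\mathcal L,\qquad R=P^{-1}.$$
Since $P$ is an irreducible nonsingular M-matrix, all entries of $R$ are positive. Also $R\mathbf 1=\mathbf 1$, and
$$R_{ll}>R_{jl}\qquad(j\ne l).\tag{1}$$
Indeed, if column $l$ had a maximum at $j\ne l$, then $0=(PR)_{jl}\ge R_{jl}>0$.

Fix a DST with root $1$, and let $\pi(j)$ be the parent of $j\ge2$, so that $w_{j\pi(j)}>0$. The *depth* is the largest number of edges on a path from the root. If $N\ge3$, some DST has depth at least two. If no agent sends to all the others, every DST does. For $j\ge2$, define
$$u_j=x_j-x_{\pi(j)},\qquad s_j=\sum_{l:\,\pi(l)=j}u_l,\qquad q_j(x)=\langle u_j,u_j-s_j\rangle.$$
The Laplacian of the tree with weights $\beta=(\beta_2,\dots,\beta_N)$ is
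$$\bar{\mathcal L}_\beta=\sum_{j\ge2}\beta_je_j(e_j-e_{\pi(j)})^\top.$$
Given rates $\omega_j>0$, put $\beta_j(x)=\omega_jq_j(x)$ and $T(x)=\bar{\mathcal L}_{\beta(x)}x$. Thus $T(x)_1=0$ and $T(x)_j=\beta_j(x)u_j$.

### 2.3. Nabla fractional calculus

For $\alpha\in(0,1]$ and $k=a+1,a+2,\dots$, the Caputo nabla difference is
$${}^{\mathrm C}_a\nabla_k^\alpha x(k)=\sum_{l=0}^{k-a-1}(-1)^l\binom{\alpha-1}{l}\big[x(k-l)-x(k-l-1)\big].$$
In particular, for every order,
$${}^{\mathrm C}_a\nabla_k^\alpha x(a+1)=x(a+1)-x(a).\tag{2}$$

### 2.4. Technical lemmas

**Lemma 2.1.** (Ganor et al. [7, Corollary 1.3]) There are $\lambda,\varepsilon_0,c_0>0$ such that the following holds for all large $m$. Alice and Bob hold $\lambda$-Lipschitz maps $F_A$ and $F_B$ from $\mathbb R^m$ to its unit ball. Every randomized protocol by which Alice finds, with probability at least $2/3$, a point $X$ with
$$\big|X-\tfrac12(F_A(X)+F_B(X))\big|\le\varepsilon_0$$
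uses at least $2^{c_0m}$ bits in the worst case.

In [7] the maps act on $[0,1]^m$ with the normalized Euclidean norm. To obtain the form above, scale the cube by $m^{-1/2}$ and precompose both maps with the projection onto it. Projecting $X$ onto the cube does not increase its residual. Alice can then send a rounded answer with $O(m)$ bits, at the price of halving the tolerance.

**Lemma 2.2.** For every $\lambda$-Lipschitz map $F:\mathbb R^m\to\mathbb R^m$ there is $\varphi:\mathbb R^{2m}\to\mathbb R$ with $\lambda$-Lipschitz gradient and $\nabla\varphi(X,0)=(0,F(X))$ for all $X$.

*Proof.* By [3, Theorem 3.4], values $\varphi$ and gradients $G$ prescribed on a subset of a Hilbert space extend to a function with $\lambda$-Lipschitz gradient if all points $z,z'$ of the subset satisfy
$$\varphi(z')\le\varphi(z)+\tfrac12\langle G(z)+G(z'),z'-z\rangle+\tfrac\lambda4|z-z'|^2-\tfrac1{4\lambda}|G(z)-G(z')|^2 .$$
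On $\mathbb R^m\times\{0\}$ take $\varphi=0$ and $G(X,0)=(0,F(X))$. The inner product vanishes, and what remains is the Lipschitz condition on $F$. □

**Lemma 2.3.** For all $x$, one has $\|u\|^3\le C\|T(x)\|$.

*Proof.* If $|u_j|\ge2|s_j|$, then $|T(x)_j|\ge\omega_j|u_j|^3/2$. Hence in all cases $|u_j|\le2|s_j|+(2|T(x)_j|/\omega_j)^{1/3}$. The claim follows by induction from the leaves. □

Let $\mathcal L_0$ be any matrix with $\mathcal L_0\mathbf 1=0$. Define the following rational functions of $(c,\beta)\in\mathbb R^N$:
$$M=cI+P(\mathcal L_0+\bar{\mathcal L}_\beta),\qquad\Gamma=M^{-1},\qquad\Delta_{ijh}=\Gamma_{ij}\Gamma_{jh}\Gamma_{hi}-\Gamma_{ih}\Gamma_{hj}\Gamma_{ji}.\tag{3}$$
Note that $\Delta_{ijh}=0$ whenever two indices coincide.

**Lemma 2.4.** Suppose the DST has depth at least two. Then no entry of $\Gamma$ vanishes identically. Moreover, for every $i$ there are $j,h$ such that $\Delta_{ijh}$ does not vanish identically.

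*Proof.* As $t\to\infty$, the matrix $t\,\Gamma(tc,t\beta)$ tends to $(cI+P\bar{\mathcal L}_\beta)^{-1}$ wherever the latter exists. So it suffices to treat $\mathcal L_0=0$.

Let all $\beta_j$ be nonzero. Then $P\bar{\mathcal L}_\beta$ has rank $N-1$, right null vector $\mathbf 1$, and left null vector $\vartheta^\top=e_1^\top R$. Since $\vartheta^\top\mathbf 1=1$, the zero eigenvalue is simple, and $c\Gamma\to\mathbf 1\vartheta^\top$ as $c\to0$. All entries of $\vartheta$ are positive, which proves the first claim.

Suppose that $\Delta_{ijh}\equiv0$ for some $i$ and all $j,h$. For small $c\neq0$, put $\Theta=\mathrm{diag}(\Gamma_{il}/\Gamma_{li})_l$. Then $\Theta\Gamma$ is symmetric, and hence so is $\Theta M$. Letting $c\to0$ shows that $\mathrm{diag}(\vartheta)P\bar{\mathcal L}_\beta$ is symmetric. By continuity, this holds for every $\beta$.

Now choose a tree path $1\to v\to v'$. Take $\beta_v=1$ and all other $\beta_j=0$. The matrix becomes $\mathrm{diag}(\vartheta)Pe_v(e_v-e_1)^\top$. Its $(v',1)$ entry is $\vartheta_{v'}w_{v'v}>0$, while its $(1,v')$ entry is zero. This is a contradiction. □

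### 2.5. Problem setup

The consensus problem is to minimize $\sum_lf_l(x_l)$ subject to $x_1=\dots=x_N$. The resource allocation problem is to minimize $\sum_lg_l(x_l)$ subject to $\sum_lx_l=\sum_ld_l$.

**Assumption 1.** Every local cost belongs to $\mathcal S_n(\mu,\ell,H)$, where $0<\mu<\ell$ and $H>0$ are fixed. In the resource allocation problem, also $|d_l|\le H$.

**Assumption 2.** The digraph $\mathcal G$ is fixed and strongly connected.

Weight balance, which is assumed in [11], is allowed but not needed.

The graph, the tree and all parameters are public, while each cost is private. A *protocol* exchanges bits and may use unlimited local computation and shared randomness. Each agent must output its own variables, and the joint output must be correct with probability at least $2/3$. The cost is the worst-case number of bits. The lower bounds allow messages between any two agents. The upper bounds are deterministic and use only the edges of $\mathcal G$.

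An *$\varepsilon$-accurate first iterate* consists of values at time $a+1$ that satisfy every update equation of the algorithm up to an error of norm at most $\varepsilon$. For both algorithms, the first iteration will be reduced to the *step equation*
$$E(x):=\nabla\psi(x)+P\big(\mathcal L_0x+T(x)\big)=0,\tag{4}$$
where $\mathcal L_0\mathbf 1=0$, $0<c_-<c_+$, and $\psi_l\in\mathcal S_n(c_-,c_+,H)$ is private to agent $l$. A point $x$ is an *$\varepsilon$-solution* if $\|E(x)\|\le\varepsilon(1+\|x\|)$.

## 3. MAIN RESULTS

### 3.1. The step equation

**Theorem 3.1.** Under Assumption 2, equation (4) has a solution, and all solutions satisfy $\|x\|\le\rho$ with $\rho$ independent of $n$. For fixed $\varepsilon>0$, the agents can agree on a point with $\|E(x)\|\le\varepsilon$ using $2^{O(n)}$ bits.

*Proof.* A solution satisfies $R\nabla\psi(x)+\mathcal L_0x+T(x)=0$. Since $x_l-x_1$ and $\mathcal L_0x$ are $O(\|u\|)$, the first row gives $|\sum_lR_{1l}\nabla\psi_l(x_1)|\le C\|u\|$. Strong convexity then yields $|x_1|\le C(1+\|u\|)$. Hence $\|T(x)\|\le C(1+\|u\|)$, and Lemma 2.3 bounds $u$ and $x$.

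The same bound holds when each $\psi_l$ is replaced by $t\psi_l+(1-t)c_-|\cdot|^2/2$ with $t\in[0,1]$. At $t=0$ the map $E$ is odd, so its degree on a large ball is odd by Borsuk's theorem. Therefore a solution exists at $t=1$.

Take a public $\delta$-net of the ball of radius $\rho$ in $\mathbb R^n$, with at most $(1+2\rho/\delta)^n$ points. Every agent broadcasts its gradient at every net point to accuracy $\delta$, which costs $O(n)$ bits per point. On $\|x\|\le\rho$, the map $E$ is Lipschitz with a constant independent of $n$. So some tuple of net points has tabulated residual at most $C\delta$. All agents select the first such tuple, with $\delta=\varepsilon/(C+1)$. □

The lower bound needs two preparations. Suppose that the depth is at least two, and fix a child $v$ of the root that has a child. For $c\in(c_-,c_+)$, put
$$\Phi(x)=cx+P\big(\mathcal L_0x+T(x)\big),\qquad A=cR+\mathcal L_0 .$$
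Let $\chi_l\in\mathbb R^N$ be the indicator of the subtree rooted at $l$. For $j,l\ge2$, put $B_{jl}=(A\chi_l)_j-(A\chi_l)_1$. Since $x=\mathbf 1\otimes x_1+\sum_{l\ge2}\chi_l\otimes u_l$ and $A\mathbf 1=c\mathbf 1$, one has
$$(R\Phi(x))_1=cx_1+\sum_{l\ge2}(A\chi_l)_1u_l,\tag{5a}$$
$$(R\Phi(x))_j-(R\Phi(x))_1=(Bu)_j+\beta_j(x)u_j.\tag{5b}$$
The same identities hold for $Mx$ in place of $\Phi(x)$, with constant $\beta$.

For $\delta\in(0,1)$ and $\Lambda\ge1$, let $\Omega(\delta,\Lambda)$ be the open set of all $(c,\beta)$ such that
$$c_-<c<c_+,\qquad\delta<B_{vv}+\beta_v<2\delta,\qquad\Lambda^2<\beta_j<2\Lambda^2\quad(j\ne v).$$
The next lemma shows that a single coordinate can lock the gains at any point of this set.

**Lemma 3.2.** Let $\Lambda$ be sufficiently large in terms of $\delta$, and let $(c,\beta^\circ)\in\Omega(\delta,\Lambda)$. Then there are $\xi\in\mathbb R^N$ and $C_1$ with the following property. For every $n$, the point $x^\circ$ with blocks $x_l^\circ=(\xi_l,0,\dots,0)$ satisfies $\beta(x^\circ)=\beta^\circ$ and
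$$\|x-x^\circ\|\le C_1\|\Phi(x)-\Phi(x^\circ)\|\qquad\text{for all }x\in\mathbb R^{Nn}.\tag{6}$$

*Proof.* In this proof, $C$ is also independent of $\delta$, $\Lambda$ and $(c,\beta^\circ)$. Scalars are identified with multiples of the first unit vector.

Set $\xi_1=0$. Proceeding from the leaves, let $u_j^\circ$ be the larger root of $\omega_jt(t-s_j^\circ)=\beta_j^\circ$. Since the parent of $v$ is the root, $u_v^\circ$ occurs in no $s_j^\circ$. For $j\ne v$, one obtains $u_j^\circ>s_j^\circ\ge0$ and $\Lambda/C\le u_j^\circ\le C\Lambda$. Thus $\Lambda/C\le s_v^\circ\le C\Lambda$, while $|\beta_v^\circ|\le C$. For large $\Lambda$ the root $u_v^\circ$ is therefore real and at least $s_v^\circ/2$. It follows that
$$\omega_j|u_j^\circ-s_j^\circ|^2\le\beta_j^\circ\quad(j\ne v),\qquad|u_v^\circ-s_v^\circ|\le C/\Lambda.\tag{7}$$

Given $x$, write $\varrho=\|\Phi(x)-\Phi(x^\circ)\|$, $d=u-u^\circ$ and $\beta_j=\beta_j(x)$. By (5a), it suffices to bound $d$ by a multiple of $\varrho$. By (5b),
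$$\big|(Bd)_j+\beta_ju_j-\beta_j^\circ u_j^\circ\big|\le2\varrho.\tag{8}$$
Lemma 2.3 gives $\|u\|^3\le C(\Lambda^3+\|u\|+\varrho)$, so $\|u\|\le C(\Lambda+\varrho^{1/3})$. If $\varrho\ge\Lambda^3$, then $\|d\|\le C\varrho$ and the proof is complete. Assume from now on that $\varrho<\Lambda^3$, so that $\|u\|\le C\Lambda$.

Direct expansion gives $\beta_j-\beta_j^\circ=\omega_j(t_j+r_j)$, where
$$t_j=\langle u_j,d_j\rangle,\qquad r_j=\langle d_j,u_j^\circ-s_j^\circ\rangle-\langle u_j,s_j-s_j^\circ\rangle.$$
Since $t_j^2+t_jr_j\ge-r_j^2/4$, it follows that
$$\begin{aligned}\langle\beta_ju_j-\beta_j^\circ u_j^\circ,d_j\rangle&=\beta_j^\circ|d_j|^2+\omega_j(t_j^2+t_jr_j)\\&\ge\Big(\beta_j^\circ-\frac{\omega_j}2|u_j^\circ-s_j^\circ|^2\Big)|d_j|^2-C\Lambda^2|s_j-s_j^\circ|^2.\end{aligned}\tag{9}$$

For $j\ne v$, inequalities (7)–(9) give
$$\tfrac12\Lambda^2|d_j|^2\le C\Lambda^2|s_j-s_j^\circ|^2+C(\|d\|+\varrho)|d_j|.$$
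Hence $|d_j|\le C|s_j-s_j^\circ|+C\Lambda^{-2}(\|d\|+\varrho)$. Induction from the leaves removes the first term. For large $\Lambda$, absorbing the components of $d$ other than $d_v$ yields
$$|d_j|\le C\Lambda^{-2}(|d_v|+\varrho)\qquad(j\ne v).\tag{10}$$

For $j=v$, keep the term $B_{vv}d_v$ in (8), and use (7), (9) and (10). This gives
$$(\delta-C\Lambda^{-2})|d_v|^2\le C\Lambda^{-2}(|d_v|+\varrho)^2+C(\varrho+\Lambda^{-2}|d_v|)|d_v|.$$
If $\delta\Lambda^2$ is large, then $|d_v|\le C\varrho/\delta$. Together with (10), this proves (6). □

**Lemma 3.3.** There are a pair $(c,\beta^\circ)$ satisfying the conclusion of Lemma 3.2 and distinct agents $i,j,h$ such that, at $(c,\beta^\circ)$, the matrix $M$ is invertible and
$$\Gamma_{ii}\Gamma_{ij}\Gamma_{ji}\Delta_{ijh}\ne0,\qquad c_-<c-\frac2{|\Gamma_{ii}|}<c+\frac2{|\Gamma_{ii}|}<c_+.\tag{11}$$

*Proof.* First take $c=(c_-+c_+)/2$, $B_{vv}+\beta_v=\delta':=3\delta/2$, and $\beta_l=3\Lambda^2/2$ for $l\ne v$. As $\Lambda\to\infty$, the matrix $(B+\mathrm{diag}\,\beta)^{-1}$ tends to the matrix whose only nonzero entry is $1/\delta'$ at $(v,v)$. Put $\nu=(A\chi_v)_1/c$. Solving $Mx=e_1$ and $Mx=e_v$ by means of (5) gives
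$$\Gamma_{11}\to\frac{R_{11}}c+\nu\,\frac{R_{11}-R_{v1}}{\delta'},\qquad\Gamma_{vv}\to\frac{R_{1v}}c+(1-\nu)\frac{R_{vv}-R_{1v}}{\delta'}.$$
One of $\nu$ and $1-\nu$ is nonzero. By (1), one of the two limits is therefore unbounded as $\delta\to0$. Choose $i\in\{1,v\}$ accordingly, then $\delta$ small, and then $\Lambda$ large. The inequalities in (11) now hold on a nonempty open subset of $\Omega(\delta,\Lambda)$, and Lemma 3.2 applies there.

Choose $j,h$ by Lemma 2.4. The product in (11) is a nonzero rational function, so it is nonzero at some point of that subset. □

**Theorem 3.4.** Suppose that Assumption 2 holds and the DST has depth at least two. For any $\mathcal L_0$ with $\mathcal L_0\mathbf 1=0$, any rates $\omega_j>0$ and any $0<c_-<c_+$, there are $H_0,\varepsilon,c_1>0$ such that the following holds for all large $n$. Every protocol that finds an $\varepsilon$-solution of (4) for all $\psi_l\in\mathcal S_n(c_-,c_+,H_0)$ uses at least $2^{c_1n}$ bits.

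*Proof.* Fix the data of Lemmas 3.2 and 3.3. Let $F_A,F_B$ be inputs as in Lemma 2.1, and let $\varphi_A,\varphi_B$ be their potentials from Lemma 2.2. A small parameter $\tau>0$ will be fixed at the end, and all constants below are independent of it. Put $\eta=\tau^3$ and $\varepsilon=\eta^2$.

*Step 1. Construction of the costs.* Write $n=n_0+2m$ with $n_0\in\{1,2\}$. Let $z_l\in\mathbb R^{2m}$ consist of the last $2m$ coordinates of $x_l$. These coordinates vanish for both $x^\circ$ and $\Phi(x^\circ)$. On $\mathbb R^m\times\mathbb R^m$, define
$$S_j(X,Y)=(X,-Y),\qquad S_h(X,Y)=(Y,X),\qquad J(X,Y)=(Y,-X),$$
$$U(X,Y)=\big((1+\lambda^2)Y,\,-X\big).$$
The maps $S_j,S_h$ are symmetric involutions, and $S_jS_h=-S_hS_j=J$. Moreover, $U=\frac{\lambda^2}2S_h+(1+\frac{\lambda^2}2)J$.

For $l,l'\in\{j,h\}$, put
$$\sigma=1/\Gamma_{ii},\qquad\theta_l=\sigma\Gamma_{il},\qquad\rho_l=\sigma\Gamma_{li},\qquad\hat\Gamma_{ll'}=\Gamma_{ll'}-\sigma\Gamma_{li}\Gamma_{il'},$$
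$$Z=\tau\sum_l\theta_l\rho_lS_l-\tau^2\sum_{l,l'}\theta_l\hat\Gamma_{ll'}\rho_{l'}S_lS_{l'}.$$
Since $\theta_j\hat\Gamma_{jh}\rho_h-\theta_h\hat\Gamma_{hj}\rho_j=\sigma^2\Delta_{ijh}$, the antisymmetric part of $Z$ is $-\tau^2\sigma^2\Delta_{ijh}J$. Set
$$\varkappa=-\frac{\tau^2\sigma^2\Delta_{ijh}}{1+\lambda^2/2}\ne0.$$
Then $\varkappa U-Z$ is symmetric and has norm $O(\tau)$.

Let $\Pi$ be the projection onto the ball of radius $2\eta$ about the origin of $\mathbb R^{2m}$. It is the gradient of a Huber function. Define
$$\begin{aligned}p_i(z)&=-\sigma\Pi(z)+(\varkappa U-Z)z+\frac{\varkappa\eta}2\nabla\varphi_A(z/\eta),\\p_j(z)&=\tau S_jz+\frac{\varkappa\eta}{2\theta_j}\nabla\varphi_B\big(z/(\rho_j\eta)\big),\\p_h(z)&=\tau S_hz,\end{aligned}\tag{12}$$
and put $p_l=0$ for the other agents. Each $p_l$ is a gradient with Lipschitz constant at most $|\sigma|+C\tau$, and
$$|p_l(z)|\le C(\eta+\tau|z|).\tag{13}$$
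Choose $\psi_l$ so that
$$\nabla\psi_l(x_l)=cx_l-\Phi(x^\circ)_l+(0,p_l(z_l)).$$
By (11), for small $\tau$ one has $\psi_l\in\mathcal S_n(c_-,c_+,H_0)$ with $H_0=\|\Phi(x^\circ)\|+1$. This number does not depend on $n$. Only $\psi_i$ depends on $F_A$, and only $\psi_j$ depends on $F_B$.

*Step 2. Every $\varepsilon$-solution has nearly the prescribed gains.* Let $x$ be an $\varepsilon$-solution, and abbreviate $p_l=p_l(z_l)$. One has $E(x)=\Phi(x)-\Phi(x^\circ)+(0,p)$. Since $\|z\|\le\|x-x^\circ\|$, inequalities (6) and (13) give
$$\|x-x^\circ\|\le C\eta+C\tau\|x-x^\circ\|.$$
For small $\tau$, it follows that $\|x-x^\circ\|=O(\eta)$. Hence $z=O(\eta)$ and $\beta(x)=\beta^\circ+O(\eta)$. The last $2m$ coordinates of $E(x)$ now give $Mz+p=O(\eta^2)$, that is,
$$z+\Gamma p=O(\tau^3\eta).\tag{14}$$

*Step 3. Reduction to agent $i$.* Multiply row $i$ of (14) by $\sigma$. Also subtract $\rho_l$ times row $i$ from row $l\in\{j,h\}$. The result is
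$$\sigma z_i+p_i+\theta_jp_j+\theta_hp_h=O(\tau^3\eta),\tag{15a}$$
$$z_l=\rho_lz_i-\sum_{l'\in\{j,h\}}\hat\Gamma_{ll'}p_{l'}+O(\tau^3\eta).\tag{15b}$$
For $l\in\{j,h\}$, (12) gives $p_l=\tau S_lz_l+O(\tau^2\eta)$. So (15b) first yields $z_l=\rho_lz_i+O(\tau\eta)$. Substituting once more yields
$$z_l=\rho_lz_i-\tau\sum_{l'}\hat\Gamma_{ll'}\rho_{l'}S_{l'}z_i+O(\tau^2\eta).$$
Since $\nabla\varphi_B$ is Lipschitz and $\varkappa=O(\tau^2)$, it follows that
$$\theta_jp_j+\theta_hp_h=Zz_i+\frac{\varkappa\eta}2\nabla\varphi_B(z_i/\eta)+O(\tau^3\eta).$$
Insert this expression and the formula for $p_i$ into (15a), and divide by $\varkappa\eta$. With $\zeta=z_i/\eta$ and $\varphi=(\varphi_A+\varphi_B)/2$, one obtains
$$t\zeta+U\zeta+\nabla\varphi(\zeta)=O(\tau).\tag{16}$$
Here the real number $t$ comes from $\sigma(z_i-\Pi(z_i))$, and $t=0$ if $|\zeta|\le2$.

*Step 4. Recovery of a fixed point.* Write $\zeta=(X,Y)$ and $F=(F_A+F_B)/2$. By Lemma 2.2,
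$$|\nabla\varphi(\zeta)-(0,F(X))|\le\lambda|Y|.\tag{17}$$
Take the inner product of (16) with $J\zeta$, which is orthogonal to $\zeta$. Since $|F(X)|\le1$,
$$|\zeta|^2+\lambda^2|Y|^2\le(1+C\tau)|\zeta|+\lambda|Y||\zeta|\le(1+C\tau)|\zeta|+\lambda^2|Y|^2+\tfrac14|\zeta|^2.$$
Thus $|\zeta|\le2$ for small $\tau$, and so $t=0$. By (17), the two components of (16) now give
$$(1+\lambda^2-\lambda)|Y|\le C\tau,\qquad|X-F(X)|\le\lambda|Y|+C\tau.$$
Hence $|X-F(X)|\le C\tau$. Fix $\tau$ small enough for all the preceding steps and for $C\tau\le\varepsilon_0$. This choice does not depend on $n$.

*Step 5. Simulation.* Given a protocol for (4), Bob simulates agent $j$ and Alice simulates all other agents. From the output of agent $i$, Alice reads off $X$. By Lemma 2.1, at least $2^{c_0m}$ bits must pass between agent $j$ and the others. Since $m\ge(n-2)/2$, the theorem follows. □

The next theorem shows that the depth condition and the size of $H_0$ both matter.

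**Theorem 3.5.** Suppose that Assumption 2 holds and
$$\frac1{c_-}\Big(2+\frac{c_+}{c_-}\Big)\big(c_+\|\mathcal L\|+\|\mathcal L_0\|\big)\le\frac12.\tag{18}$$
Suppose also that either the DST has depth one, or $H^2\max_j\omega_j$ is at most a suitable positive constant depending only on $N$ and $c_-$. Then, for $\varepsilon\in(0,1/2)$, the agents can agree on a point with $\|E(x)\|\le\varepsilon$ using $O(n\log^2(1/\varepsilon))$ bits.

*Proof.* Equation (4) is equivalent to
$$\nabla\psi(x)+T(x)=W(x),\qquad W(x):=R\mathcal L\nabla\psi(x)-\mathcal L_0x.$$
The map $W$ has Lipschitz constant at most $c_+\|\mathcal L\|+\|\mathcal L_0\|$.

For depth one, the system $\nabla\psi(x)+T(x)=r$ reads
$$\nabla\psi_1(x_1)=r_1,\qquad\nabla\psi_j(x_1+u_j)+\omega_j|u_j|^2u_j=r_j\quad(j\ge2).$$
Once $x_1$ has been broadcast, each equation is a local strongly convex minimization. By strong monotonicity, the solution is Lipschitz in $r$ with constant $(2+c_+/c_-)/c_-$. By (18), composing this solution map with $W$ gives a contraction with factor $1/2$.

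In the second case, use the map $x\mapsto(\nabla\psi)^{-1}(W(x)-T(x))$. Its value at $0$ has norm at most $H/c_-$. On the ball $\|x\|\le4H/c_-$, its Lipschitz constant is at most $1/6+C_NH^2\max_j\omega_j/c_-^3$, where $C_N$ depends only on $N$. If the second term is at most $1/3$, the map contracts this ball by the factor $1/2$ into the ball of radius $3H/c_-$.

In either case, run $O(\log(1/\varepsilon))$ contraction steps from $0$. In each step, every agent broadcasts a bounded number of bounded vectors. Round these to a net whose mesh is a small multiple of $\varepsilon$, which costs $O(n\log(1/\varepsilon))$ bits per vector. The rounding errors sum geometrically, and $E$ is Lipschitz on bounded sets uniformly in $n$. This proves the claim. □

### 3.2. Distributed consensus optimization problem

In the present notation, algorithm (21)–(22) of [11] is
$$\begin{aligned}{}^{\mathrm C}_a\nabla_k^\alpha x&=-\gamma_1\nabla f(x)-\mathcal L^{\mathcal B}x-\mathcal Ly,\\{}^{\mathrm C}_a\nabla_k^\alpha y&=\mathcal L^{\mathcal B}x,\\{}^{\mathrm C}_a\nabla_k^\alpha b_j&=\gamma_2q_j(x),\end{aligned}\tag{19}$$
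where $b_j(a)=w_{j\pi(j)}$ and $\mathcal L^{\mathcal B}=\mathcal L+\bar{\mathcal L}_{b-b(a)}$. As in [11], all right-hand sides are evaluated at the current time $k$.

**Theorem 3.6.** Suppose Assumptions 1 and 2 hold. Let $\alpha\in(0,1]$, $\gamma_1,\gamma_2>0$ and $x(a)=y(a)=0$.

1. Algorithm (19) has a first iterate. For fixed $\varepsilon>0$, an $\varepsilon$-accurate one can be computed with $2^{O(n)}$ bits.
2. Let the DST have depth at least two. There is $K_0$, depending only on the weighted digraph, the tree, $\gamma_1$, $\mu$ and $\ell$, with the following property. If $\gamma_2H^2\ge K_0$, then for some $\varepsilon>0$ independent of $n$, every protocol for an $\varepsilon$-accurate first iterate needs $2^{\Omega(n)}$ bits.
3. There are $K_1,K_2>0$, depending only on $N,\gamma_1,\mu,\ell$, with the following property. If $\|\mathcal L\|\le K_1$, and either the depth is one or $\gamma_2H^2\le K_2$, then $O(n\log^2(1/\varepsilon))$ bits suffice for $\varepsilon\in(0,1/2)$.

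*Proof.* Put $\psi_l=\frac12|\cdot|^2+\gamma_1f_l$, $\mathcal L_0=\mathcal L$ and $\omega_j=\gamma_2$. The map $f_l\mapsto\psi_l$ is a bijection from $\mathcal S_n(\mu,\ell,H)$ onto $\mathcal S_n(1+\gamma_1\mu,1+\gamma_1\ell,\gamma_1H)$.

By (2), the errors in the three equations (19) at time $a+1$ are
$$r_1=\nabla\psi(x)+\mathcal L^{\mathcal B}x+\mathcal Ly,\qquad r_2=y-\mathcal L^{\mathcal B}x,\qquad r_3=b-b(a)-\gamma_2q(x).$$
Therefore
$$E(x)=r_1-\mathcal Lr_2-P\bar{\mathcal L}_{r_3}x.$$
So an $\varepsilon$-accurate first iterate provides a $C\varepsilon$-solution of (4). Conversely, agents who share a point $x$ can choose $b$ and $y$ with $r_2=0$ and $r_3=0$, and then $r_1=E(x)$. Statements 1 and 3 follow from Theorems 3.1 and 3.5.

For statement 2, substitute $x'=\sqrt{\gamma_2}\,x$ and $\psi_l'(x')=\gamma_2\psi_l(x'/\sqrt{\gamma_2})$. This turns (4) into the same equation with all rates equal to one. It preserves $c_\pm$, multiplies the gradient bound by $\sqrt{\gamma_2}$, and changes the tolerance by a constant factor. Apply Theorem 3.4 with unit rates, and take $K_0=(H_0/\gamma_1)^2$. □

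**Remark 1.** The lower bound persists when the optimizer is known in advance. Replace $f_l$ by $f_l-\langle\nabla f_l(0),\cdot\rangle$, and use the bounded private initial state $x_l(a)=-\gamma_1\nabla f_l(0)$. Equation (4) does not change, but all local costs are now minimized at the origin.

**Remark 2.** The hardness can be due entirely to adaptation. On an undirected graph with $\gamma_2=0$, the first iterate minimizes the strongly convex function $\sum_l\psi_l(x_l)+\frac12x^\top(\mathcal L+\mathcal L^2)x$. Rounded gradient descent finds it with $O(n\log^2(1/\varepsilon))$ bits. On the same graph, with any $\gamma_2>0$ and any DST of depth at least two, statement 2 applies once $H$ is large. A small adaptation rate therefore removes the lower bound only if it is chosen using a bound on the data.

**Remark 3.** Theorem 3.6 covers every inner solver and every compression scheme. If each message has a number of bits polynomial in $n$, then under the hypotheses of statement 2 the first iteration alone needs $2^{\Omega(n)}$ communication rounds.

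### 3.3. Distributed resource allocation problem

With $D=\mathrm{col}(d_1,\dots,d_N)$, algorithm (45)–(46) of [11] is
$$\begin{aligned}{}^{\mathrm C}_a\nabla_k^\alpha x&=-\kappa_1(\nabla g(x)+y),\\{}^{\mathrm C}_a\nabla_k^\alpha y&=x-D-\mathcal L^{b}y-\mathcal Lz,\\{}^{\mathrm C}_a\nabla_k^\alpha z&=\mathcal L^{b}y,\\{}^{\mathrm C}_a\nabla_k^\alpha b_j&=\kappa_2q_j(y).\end{aligned}\tag{20}$$
Here $\mathcal L^b$ is the Laplacian with weight $b_jw_{j\pi(j)}$ on the tree edge into $j$. The weights on the other edges are constant; they are zero in [11]. Let $\mathcal L_0$ be the public initial value of $\mathcal L^b$, and put
$$c_-=1+\frac{\kappa_1}{1+\kappa_1\ell},\qquad c_+=1+\frac{\kappa_1}{1+\kappa_1\mu}.$$

**Theorem 3.7.** Suppose Assumptions 1 and 2 hold. Let $\alpha\in(0,1]$, $\kappa_1,\kappa_2>0$ and $x(a)=y(a)=z(a)=0$, and fix any initial gains.

1. Algorithm (20) has a first iterate. For fixed $\varepsilon>0$, an $\varepsilon$-accurate one can be computed with $2^{O(n)}$ bits.
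2. If the DST has depth at least two, $H$ is a sufficiently large constant and $\varepsilon$ is a sufficiently small constant, then $2^{\Omega(n)}$ bits are necessary. This holds even when $D=0$.
3. If (18) holds, and either the depth is one or $H$ is sufficiently small, then $O(n\log^2(1/\varepsilon))$ bits suffice for $\varepsilon\in(0,1/2)$.

*Proof.* Put $h_l=\frac12|\cdot|^2+\kappa_1g_l$, and let $h_l^*$ be its convex conjugate. At time $a+1$, the first equation of (20) says that $x_l=\nabla h_l^*(-\kappa_1y_l)$. Eliminating $x$, $z$ and $b$ gives (4) for the variable $y$, with
$$\psi_l(y)=\tfrac12|y|^2+\kappa_1^{-1}h_l^*(-\kappa_1y)+\langle d_l,y\rangle,\qquad\omega_j=\kappa_2w_{j\pi(j)}.$$
Conjugation exchanges strong convexity and smoothness. Hence, for $d_l=0$, the map $g_l\mapsto\psi_l$ is a bijection between the functions with curvature bounds $(\mu,\ell)$ and those with curvature bounds $(c_-,c_+)$. In that case $-\nabla\psi_l(0)$ is the minimizer of $h_l$, so
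$$(1+\kappa_1\mu)|\nabla\psi_l(0)|\le\kappa_1|\nabla g_l(0)|\le(1+\kappa_1\ell)|\nabla\psi_l(0)|.$$
A nonzero $d_l$ changes $\nabla\psi_l(0)$ by at most $H$.

The map $\nabla h_l^*$ is nonexpansive. The error calculation in the proof of Theorem 3.6 therefore shows that an $\varepsilon$-accurate first iterate provides a $C\varepsilon$-solution $y$. Conversely, from a shared point $y$ the agents can satisfy the first, third and fourth equations exactly, and the error in the second is $E(y)$. Theorems 3.1, 3.4 and 3.5 now give the three statements. □

The costs in statement 2 satisfy the hypotheses of [11, Corollary 3.5] when the digraph is weight-balanced. They are not claimed to satisfy the additional tree-based convexity condition of [11, Theorem 3.4].

## 4. AN EXPLICIT EXAMPLE

The singular gains behind the lower bound already appear in dimension one. Consider (19) on the ring $1\to2\to3\to1$ with unit weights and the DST $1\to2\to3$. Take
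$$f_l(x)=3x^2,\qquad\gamma_1=\gamma_2=1,\qquad x(a)=(-149,0,298)^\top,\qquad y(a)=0.$$
The first iterate solves $\Phi(x)=x(a)$ with $c=7$. Here $A=4I+\mathbf 1\mathbf 1^\top$ and $Rx(a)=(0,0,149)^\top$. By (5), the equations are
$$7x_1+2u_2+u_3=0,\qquad\big(4+u_2(u_2-u_3)\big)u_2=0,\qquad4(u_2+u_3)+u_3^3=149.$$

One solution has $u_2=0$. Otherwise $u_3=u_2+4/u_2$, and the left-hand side of the last equation takes the values $149$, $88$ and $161$ at $u_2=1$, $2$ and $4$. So there are at least three first iterates, although the costs are identical quadratics.

The iterate with $u_2=1$ is
$$x=(-1,0,5)^\top,\qquad y=(-6,-3,130)^\top,\qquad(b_2,b_3)=(-3,26).$$
The gain on the inner tree edge has become negative, and the matrix $M$ in (3) is singular at these gains. Lemma 3.2 keeps the gains close to such a configuration while excluding competing solutions of the unperturbed equation. Theorem 3.4 then places a fixed point problem in the remaining coordinates.

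## 5. CONCLUSIONS

This paper has determined the worst-case communication cost of the first iteration of two DST-based adaptive fractional algorithms. For trees of depth at least two, large constant initial gradients and a small constant tolerance, the cost is $2^{\Theta(n)}$ bits. This holds on every strongly connected network, for every fractional order, and for condition numbers arbitrarily close to one. Consequently, iteration bounds for these algorithms cannot be converted into polynomial communication bounds without restricting the data or the tree, or changing the update. For small coupling weights, a tree of depth one or small initial gradients is a sufficient restriction.

The constants depend on the network and have not been optimized, and the result does not describe typical instances. Trees of depth one with large weights, later iterations, and explicit variants of the updates remain for future work.

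## REFERENCES

[1] D. Alistarh and J. H. Korhonen: Towards tight communication lower bounds for distributed optimisation. In: Adv. Neural Inform. Process. Syst. 34, 2021. arXiv:2010.08222.

[2] Y. Arjevani and O. Shamir: Communication complexity of distributed convex learning and optimization. In: Adv. Neural Inform. Process. Syst. 28, 2015. arXiv:1506.01900.

[3] D. Azagra, E. Le Gruyer, and C. Mudarra: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal. *274* (2018). arXiv:1706.02235.

[4] Y. Babichenko and A. Rubinstein: Communication complexity of approximate Nash equilibria. In: Proc. STOC, 2017.

[5] M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender: Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

[6] C. Daskalakis, S. Skoulakis, and M. Zampetakis: The complexity of constrained min-max optimization. In: Proc. STOC, 2021.

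[7] A. Ganor, Karthik C. S., and D. Pálvölgyi: On communication complexity of fixed point computation. ACM Trans. Econom. Comput. *9* (2021). arXiv:1909.10958.

[8] B. Gharesifard and J. Cortés: Distributed continuous-time convex optimization on weight-balanced digraphs. IEEE Trans. Automat. Control *59* (2014), 3, 781–786.

[9] M. Göös and A. Rubinstein: Near-optimal communication lower bounds for approximate Nash equilibria. In: Proc. FOCS, 2018.

[10] X. L. Hong, Y. H. Wei, S. Y. Zhou, and D. D. Yue: Nabla fractional distributed optimization algorithms over undirected/directed graphs. J. Franklin Inst. *361* (2024), 3, 1436–1454.

[11] H. Peng, Y. Wei, S. Zhou, and D. Yue: Adaptive fractional distributed optimization algorithm with directed spanning trees. Kybernetika *61* (2025), 3, 377–403.

[12] T. Roughgarden and O. Weinstein: On the communication complexity of approximate fixed points. In: Proc. FOCS, 2016.

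[13] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié: Optimal algorithms for smooth and strongly convex distributed optimization in networks. In: Proc. ICML, 2017. arXiv:1702.08704.

[14] J. N. Tsitsiklis and Z.-Q. Luo: Communication complexity of convex optimization. J. Complexity *3* (1987), 231–243.

[15] J. C. Wells: Differentiable functions on Banach spaces with Lipschitz derivatives. J. Differential Geom. *8* (1973), 135–152.

[16] D. D. Yue, S. Baldi, J. D. Cao, and B. De Schutter: Distributed adaptive optimization with weight-balancing. IEEE Trans. Automat. Control *67* (2022), 4, 2068–2075.

[17] D. D. Yue, S. Baldi, J. D. Cao, Q. Li, and B. De Schutter: Distributed adaptive resource allocation: an uncertain saddle-point dynamics viewpoint. IEEE/CAA J. Automat. Sinica *10* (2023), 12, 2209–2221.

[18] S. Y. Zhou, Y. H. Wei, S. Liang, and J. Cao: A gradient tracking protocol for optimization over nabla fractional multi-agent systems. IEEE Trans. Signal Inform. Process. Networks *10* (2024), 500–512.
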